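# Vibrational Stabilization of Cluster Synchronization through Prescribed Links: The Exact Rate, and When One Link Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-mean vibrations of coupling strengths can stabilize cluster synchronization without measurements, but often only a few connections can be stimulated. We consider a bidirectional Kuramoto network with an invariant cluster synchronization manifold and a prescribed set of intra-cluster links, each vibrated independently in its two directions. We assume that every such link either meets another one or has endpoints that receive unequal total weight from the rest of their cluster. We prove that local exponential stabilization is possible if and only if a volume growth exponent of the uncontrolled linearization is negative, and that this exponent gives the exact supremum of the attainable rates. Under a rank condition, one link does as well as all intra-cluster links together. The condition holds for almost all intra-cluster weights when the phase differences between clusters have at most countably many minimal sets, each containing a state at which deviations can propagate between all clusters. The stabilizing inputs are finite sums of sinusoids, with no bound on their amplitudes.

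## I. Introduction

In many oscillator networks, normal operation means that the units form groups and move in unison within each group. Such patterns of cluster synchronization serve as models of coordinated brain activity, and their loss as a model of disease. Since neuronal phases are hard to measure, it is desirable to restore a pattern with open-loop signals.

Qin, Nobili, Bassett, and Pasqualetti [1] do this by vibrating the intra-cluster couplings of a Kuramoto network. Their main result, [1, Theorem 1], guarantees stability when a comparison matrix built from the averaged clusters is an M-matrix. It requires each cluster to withstand its inter-cluster input on its own, and its authors observe that it fails in an example where the vibrations do work. Moreover, an electrode reaches only a small part of a network. We therefore ask exactly what vibrations on a given set of links can achieve.

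**Related work.** Stability conditions without control are given in [3], [4]. Vibrational control of cluster synchronization was introduced in [2] and developed in [1], which is the closest work to ours. Sufficient graph conditions for linear networks appear in [5], [6]. For a single linear system with unrestricted actuation, the trace is the classical obstruction to stabilization by vibration, noise, or rotation [7]–[9]. In our problem few parameters are accessible, the linearization varies in time, and one input must serve every motion on the manifold.

We borrow several methods. The enlargement of the available directions by limits and conjugations is due to Jurdjevic and Kupka [10]. Polynomial approximation over a family of systems comes from ensemble control [11]. Bochi and Navas [12] average inner products along orbits to make cocycles conformal. Our rank test is that of Silverman and Meadows [13], and the genericity argument is in the tradition of structural controllability [14].

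**Paper contributions.** First, we replace the sufficient condition of [1, Theorem 1] by a necessary and sufficient condition for stabilizability, together with the optimal rate (Theorem 1). It applies to any number of clusters, any dynamics between them, and any set of intra-cluster links that satisfies a local nondegeneracy assumption. Second, we show that one link generically attains the rate limit of all intra-cluster links together, under the hypotheses on the inter-cluster dynamics stated in the abstract (Theorem 2). For two clusters this rate is explicit. Finally, examples show that the gain over [1] is unbounded and that the nondegeneracy assumption cannot be dropped. Our inputs have the general Fourier form allowed in [1], rather than the single sinusoid per edge analyzed there.

**Notation.** The standard basis vectors are $e_i$, and $[X,Y]=XY-YX$. Subspaces and quotients carry the induced Euclidean norms, and determinants are taken in orthonormal bases. The letter $C$ denotes a constant that may change between lines.

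## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

Consider

$$\dot\theta_i=\omega_i+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i),\qquad \theta\in\mathbb T^n, \tag{1}$$

where the $v_{ij}$ are inputs. The weights are nonnegative, $w_{ii}=0$, and $w_{ij}>0$ if and only if $w_{ji}>0$. A *link* is a pair $\{i,j\}$ with $w_{ij}>0$. It consists of two directed edges, whose weights may differ.

The nodes are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_r$. Cluster $k$ has $n_k\ge2$ nodes and is connected by its own links. The cluster synchronization manifold is

$$\mathcal M=\{\theta:\theta_i=\theta_j\text{ whenever }i,j\text{ lie in the same cluster}\}.$$

As in [1], the following assumption is in force throughout.

**Assumption 1 (Invariance).** For $i\in\mathcal P_k$ and $\ell\ne k$, the numbers $\bar\omega_k=\omega_i$ and $a_{k\ell}=\sum_{j\in\mathcal P_\ell}w_{ij}$ do not depend on $i$.

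**Definition 1.** The manifold $\mathcal M$ is *exponentially stable with rate* $\alpha>0$ if there is $C$ such that $\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\alpha t}\operatorname{dist}(\theta(0),\mathcal M)$ for all $t\ge0$ and all $\theta(0)$ in a neighborhood of $\mathcal M$.

### B. Vibrational Control on Prescribed Links

Let $\mathcal L$ be a set of intra-cluster links. A *vibration on* $\mathcal L$ is a bounded measurable input such that $v_{ij}=0$ unless $\{i,j\}\in\mathcal L$, and $t^{-1}\int_0^tv_{ij}\to0$ for all $i,j$. It is *harmonic* if its components are finite sums of sinusoids with a common period.

**Assumption 2 (Nondegeneracy).** Each link $\{i,j\}\in\mathcal L$, say in $\mathcal P_k$, either shares a node with another link of $\mathcal L$ or satisfies

$$\kappa_{ij}:=\sum_{l\in\mathcal P_k\setminus\{i,j\}}(w_{il}-w_{jl})\ne0 .$$

**Objective:** Determine when a vibration on $\mathcal L$ can make $\mathcal M$ exponentially stable, and with which rates.

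## III. Preliminary

### A. Incremental Dynamics

We identify $\mathcal M$ with $\mathbb T^r$ through the cluster phases $\varphi$. They obey

$$\dot\varphi_k=\bar\omega_k+\sum_{\ell\ne k}a_{k\ell}\sin(\varphi_\ell-\varphi_k), \tag{2}$$

which involves neither the vibrations nor the intra-cluster weights. Write $\varphi^t$ for the solution starting at $\varphi$.

Deviations from $\mathcal M$ lie in $V=\bigoplus_kV_k$, where $V_k=\mathbb R^{\mathcal P_k}/\mathbb R\mathbf 1$. Let $d=\dim V=n-r$. For distinct nodes $i,j$ of one cluster, let $E_{ij}=e_i(e_j-e_i)^\top$. Then $-E_{ij}$ acts on $V$ as a rank-one idempotent. Linearizing (1) along $\varphi^t$ gives

$$\dot x=\Big(A(\varphi^t)+\sum_{i,j}v_{ij}(t)E_{ij}\Big)x,\qquad A=J+N. \tag{3}$$

Here $J$ is block diagonal with blocks $J_k=\sum_{i,j\in\mathcal P_k}w_{ij}E_{ij}$, and for $\ell\ne k$,

$$N_{k\ell}=\cos(\varphi_\ell-\varphi_k)W_{k\ell},\qquad N_{kk}=\nu_kI,\qquad \nu_k=-\sum_{\ell\ne k}a_{k\ell}\cos(\varphi_\ell-\varphi_k).$$

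The map $W_{k\ell}:V_\ell\to V_k$ is induced by the block $[w_{ij}]_{i\in\mathcal P_k,j\in\mathcal P_\ell}$. It vanishes exactly when this block has identical rows.

Let $\Phi_v(t,\varphi)$ be the transition matrix of (3) from time $0$, and let $\Phi=\Phi_0$. We often omit the argument $\varphi$.

**Lemma 1 (Connecting (1) and (3)).** Let $\alpha>0$.

(i) If $\mathcal M$ is exponentially stable with rate $\alpha$, then $\|\Phi_v(t,\varphi)\|\le Ce^{-\alpha t}$ for all $\varphi$ and $t\ge0$.

(ii) If $v$ is $T$-periodic and $\max_\varphi\|\Phi_v(T,\varphi)\|<e^{-\alpha T}$, then $\mathcal M$ is exponentially stable with rate $\alpha$.

All proofs are in the Appendix.

### B. Rigid Subspaces and Layers

A *field* is a continuous map $X:\mathbb T^r\to\operatorname{End}V$. Its translate is the field

$$X^t(\varphi)=\Phi(t,\varphi)^{-1}X(\varphi^t)\Phi(t,\varphi).$$

Note that $(X^s)^t=X^{s+t}$.

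**Definition 2.** A subspace $F\subseteq V$ is *rigid at* $\varphi$ if it is invariant under $E_{ij}^t(\varphi)$ and $E_{ji}^t(\varphi)$ for all $t\in\mathbb R$ and all $\{i,j\}\in\mathcal L$. A *layer* is a triple $z=(\varphi,F,F')$, where $F\subsetneq F'$ are rigid at $\varphi$. Its space is $H_z=F'/F$, and its dimension is $\dim H_z$.

Rigidity is a closed condition, so the layers of dimension $q$ form a compact space $Z_q$. If $F$ is rigid at $\varphi$, then $\Phi(t,\varphi)F$ is rigid at $\varphi^t$. Hence the uncontrolled system moves a layer $z$ to a layer $z^t$ and induces a linear map $\Phi(t)_z:H_z\to H_{z^t}$.

## IV. Vibrational Stabilization: General Results

Define the largest volume growth per dimension on a layer by

$$\chi(\mathcal L)=\limsup_{t\to\infty}\frac1t\max_z\frac{\log|\det\Phi(t)_z|}{\dim H_z}. \tag{4}$$

This number depends only on the uncontrolled network and on the position of the links. If $\mathcal L$ is empty, every subspace is rigid, and $\chi$ is the growth exponent of $\max_\varphi\|\Phi(t,\varphi)\|$. Adding links can only remove rigid subspaces and lower $\chi$.

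**Theorem 1 (Exact condition for vibrational stabilization).** Let Assumption 1 hold, and let $\mathcal L$ be a set of intra-cluster links.

(i) If a vibration on $\mathcal L$ makes $\mathcal M$ exponentially stable with rate $\alpha$, then $\alpha\le-\chi(\mathcal L)$.

(ii) If Assumption 2 holds and $0<\alpha<-\chi(\mathcal L)$, then some harmonic vibration on $\mathcal L$ makes $\mathcal M$ exponentially stable with rate $\alpha$.

In particular, under Assumption 2, vibrations on $\mathcal L$ can exponentially stabilize $\mathcal M$ if and only if $\chi(\mathcal L)<0$.

Part (i) holds because vibrations can neither deflect a rigid subspace nor change the volume growth on a layer. For part (ii), we spread the volume contraction evenly over the directions of each layer, by induction on the dimension. The difficulty is that the rigid subspaces may change discontinuously with $\varphi$, while the input cannot depend on $\varphi$.

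The triple $(\varphi,0,V)$ is always a layer. Let $w^{(k)}=\sum_{i,j\in\mathcal P_k}w_{ij}=-\operatorname{tr}J_k$. Liouville's formula gives, for every $\mathcal L$,

$$-\chi(\mathcal L)\le\alpha_0:=\frac1{n-r}\Big(\sum_kw^{(k)}-\mu\Big), \tag{5}$$

where

$$\mu=\lim_{t\to\infty}\frac1t\max_\varphi\int_0^t\sum_k(n_k-1)\nu_k(\varphi^s)\,ds .$$

The limit exists by subadditivity.

**Connections with the M-matrix condition.** The comparison matrix of [1, Theorem 1] has diagonal entries $\lambda_{\max}^{-1}(\bar X_k)-\bar\gamma_{kk}$. Here $\bar X_k$ solves $\bar J_k^\top\bar X_k+\bar X_k\bar J_k=-I$ for the averaged block $\bar J_k$. The constant $\bar\gamma_{kk}$ bounds the scalar block $N_{kk}$, so $\bar\gamma_{kk}\ge\gamma_k:=\sum_{\ell\ne k}a_{k\ell}$.

Averaging preserves the trace, so $\bar J_k$ has an eigenvalue with real part at least $-w^{(k)}/(n_k-1)$. Evaluating the Lyapunov equation on its eigenvector gives $\lambda_{\max}^{-1}(\bar X_k)\le2w^{(k)}/(n_k-1)$. Whatever vibration is used, the condition of [1] therefore requires

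$$(n_k-1)\gamma_k<2w^{(k)}\quad\text{for every }k. \tag{6}$$

The proof in [1] omits a factor two in the gradient of the Lyapunov function. Restoring it removes the factor two from (6), which then implies $\alpha_0>0$. The condition $\alpha_0>0$ is much weaker, since it involves only a sum over clusters and a time average. We show next that it is often sufficient even for one link.

## V. Stabilization through a Single Link

### A. A Rank Test

A dot over a function of $\varphi$ denotes its derivative along (2). For a link $\{i,j\}$, with either endpoint as $j$, define

$$b_0=e_j,\quad b_{m+1}=Ab_m-\dot b_m,\qquad c_0=(e_j-e_i)^\top,\quad c_{m+1}=c_mA+\dot c_m .$$

The link has *full rank at* $\varphi$ if the $b_m(\varphi)$ span $V$ and the $c_m(\varphi)$ span its dual. At a phase-locked state these are Kalman's rank conditions.

The *phase-difference flow* is (2) modulo common rotations. A *minimal set* of this flow is a nonempty closed invariant set that contains no smaller one.

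**Lemma 2.** If an intra-cluster link has full rank at some point of every minimal set, then $\chi(\mathcal L)=-\alpha_0$ for every $\mathcal L$ that contains it.

### B. Generic Networks

The *transmission graph at* $\varphi$ has the clusters as nodes, and an edge from $\ell$ to $k\ne\ell$ when $N_{k\ell}(\varphi)\ne0$.

**Theorem 2 (One link is generically enough).** Fix the links, the natural frequencies, and the inter-cluster weights, subject to Assumption 1. Suppose that the phase-difference flow has at most countably many minimal sets, and that each contains a point where the transmission graph is strongly connected.

Then, for Lebesgue-almost every choice of positive intra-cluster weights, the following holds for every link inside a cluster of at least three nodes. Each rate in $(0,\alpha_0)$ is attained by a harmonic vibration on that link alone, and no vibration on any set of intra-cluster links attains a rate above $\alpha_0$.

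The countability hypothesis covers Morse–Smale flows and flows all of whose orbits are dense. For two coupled clusters it is automatic.

**Corollary 1 (Two clusters).** Let $r=2$ and $a=a_{12}+a_{21}$. Suppose that $W_{12}\ne0$, $W_{21}\ne0$, and $|\bar\omega_1-\bar\omega_2|\ne a$. Then Theorem 2 applies, and $\alpha_0$ is given by (5) with

$$\mu=\big[(n_1-1)a_{12}+(n_2-1)a_{21}\big]\sqrt{\max\Big\{0,\,1-\frac{(\bar\omega_1-\bar\omega_2)^2}{a^2}\Big\}} .$$

In particular, if $|\bar\omega_1-\bar\omega_2|>a$, then for almost all intra-cluster weights, however small, any one link in a cluster of at least three nodes can stabilize $\mathcal M$.

## VI. Worked Examples

**One link stabilizes a distant weak cluster.** Let the clusters be the paths $1$–$2$–$3$ and $4$–$5$–$6$, with symmetric weights $1$ and $\epsilon\in(0,1/3]$, respectively. Join $i$ and $i+3$ with weight $\gamma>0$ in both directions, and let all natural frequencies be equal. We vibrate only the link $\{1,2\}$, for which $\kappa_{12}=-1$.

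The minimal sets are the in-phase and antiphase states. At these states put $g=\gamma\cos(\varphi_2-\varphi_1)=\pm\gamma$. The path Laplacian has eigenvectors $(1,0,-1)$ and $(1,-2,1)$, with eigenvalues $\lambda=1$ and $\lambda=3$. Accordingly, the symmetric matrix $A+gI$ splits into the blocks

$$\begin{bmatrix}-\lambda&g\\ g&-\epsilon\lambda\end{bmatrix},\qquad\lambda=1,3 .$$

A common eigenvalue of the blocks would equal $-4\epsilon/(1+\epsilon)$. It would force $g^2=\epsilon(1-3\epsilon)(\epsilon-3)/(1+\epsilon)^2\le0$, so the four eigenvalues are distinct. No eigenvector is orthogonal to $e_1$ or to $e_1-e_2$. Hence the link has full rank at both states, and

$$-\chi=\alpha_0=1+\epsilon-\gamma .$$

This link can therefore stabilize $\mathcal M$ exponentially if and only if $\gamma<1+\epsilon$. By (6), the condition of [1] requires $\gamma<4\epsilon$, even if every intra-cluster edge is vibrated. The ratio of the two limits is unbounded as $\epsilon\to0$.

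**Assumption 2 is needed.** Take one cluster, the path $1$–$2$–$3$–$4$ with unit weights, and vibrate $\{2,3\}$. Then $\kappa_{23}=0$. The variables $\xi=x_4-x_1$ and $\eta=x_3-x_2$ satisfy

$$\dot\xi=-\xi+\eta,\qquad\dot\eta=\xi-(3+v_{23}+v_{32})\eta .$$

The positive quadrant is invariant, and there $\xi(t)\ge e^{-t}\xi(0)$. So no rate above $1$ is attainable. On the other hand, the only rigid subspaces are $0$, $V$, and the line $\xi=\eta=0$. The traces of $J$ on this line, on the quotient, and on $V$ are $-2$, $-4$, and $-6$. Thus $-\chi=2$.

## VII. Discussion

Under Assumption 2, volume growth on layers is the only obstruction to vibrational stabilization. Under the hypotheses of Theorem 2, further intra-cluster links generically add nothing to the attainable rate.

Our proof establishes existence through nested limits. It does not bound the amplitudes, the number of harmonics, or the size of the region of attraction, and further links may well help in those respects. We have not determined the best rate for one sinusoid per edge, or for sets of links that violate Assumption 2.

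## Appendix

### A. Proof of Lemma 1

For (i), start at the point $\varphi+hx$ with $x$ orthogonal to $\mathcal M$. Divide the stability estimate by $h$ and let $h\to0^+$.

For (ii), the period map is smooth and preserves the compact manifold $\mathcal M$. By Taylor's formula, it sends a point at distance $h$ from $\mathcal M$ to a point at distance at most $h\max_\varphi\|\Phi_v(T,\varphi)\|+Ch^2$. This is at most $e^{-\alpha T}h$ for small $h$. Within one period the distance grows by a bounded factor. ∎

### B. Proof of Theorem 1(i)

Let $\mathfrak A$ be the uniformly closed real algebra of fields generated by $I$ and all $E_{ij}^t$ with $\{i,j\}\in\mathcal L$. It is invariant under translation. Each $X\in\mathfrak A$ induces an operator $X_z$ on $H_z$, which depends continuously on $z$.

The operator $-(E_{ij}^t)_z$ is an idempotent of rank zero or one. Its rank equals its trace, so it is independent of $t$ and locally constant in $z$. Since $E_{ij}E_{ji}=-E_{ij}$, the rank is the same for the two edges of a link. When it is one, we say that the link *acts on* $z$.

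Write $\Phi_v(t)=\Phi(t)G(t)$. Then $\frac{d}{dt}G=\sum v_{ij}E_{ij}^tG$ and $G(0)=I$. This equation can be solved in $\mathfrak A$, and Liouville's formula on $H_z$ gives

$$G(t)^{\pm1}\in\mathfrak A,\qquad|\log\det G(t)_z|\le\sum_{i,j}\Big|\int_0^tv_{ij}\Big| . \tag{7}$$

For a vibration, the right side is $o(t)$. Thus, uniformly over layers of dimension $q$,

$$\|\Phi_v(t,\varphi)\|\ge\|\Phi(t)_zG(t)_z\|\ge e^{-o(t)}|\det\Phi(t)_z|^{1/q}.$$

Lemma 1(i) now yields $\chi(\mathcal L)\le-\alpha$. ∎

### C. Transformations Realized by Vibrations

Assumption 2 holds in Appendices C–E.

To a piecewise constant input on $[0,T]$ supported on $\mathcal L$, associate the triple $(T,\Phi_v(T),\int_0^Tv)$. Let $\mathcal S$ be the closure of these triples among triples whose middle entry is an invertible field. Concatenation,

$$(T_2,M_2,m_2)\circ(T_1,M_1,m_1)=\big(T_1+T_2,\ M_2(\varphi^{T_1})M_1(\varphi),\ m_1+m_2\big),$$

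is continuous, so $\mathcal S$ is a semigroup. Passing to the limit in (7) shows that

$$(T,M,0)\in\mathcal S\ \Longrightarrow\ M=\Phi(T)G,\quad G^{\pm1}\in\mathfrak A,\quad\det G_z=1\ \text{ for all }z. \tag{8}$$

We use three classes of fields:

- $X$ is *fast* if, for some $m$, we have $(0,e^{sX},sm)\in\mathcal S$ for all $s\in\mathbb R$.
- $X$ is *neutral* if this holds with $m=0$.
- $X$ is *forward* if $(0,e^{sX},0)\in\mathcal S$ for all $s\ge0$.

Short strong pulses show that $E_{ij}$ is fast when $\{i,j\}\in\mathcal L$. By the Lie product and commutator formulas, fast fields form a Lie algebra whose brackets are neutral. Likewise, neutral fields form a closed subspace and forward fields form a convex cone.

Call a smooth field $B$ a *realizable drift* if the transition matrix $\Phi_B$ of $\dot x=B(\varphi^t)x$ satisfies $(T,\Phi_B(T),0)\in\mathcal S$ for all $T\ge0$. The field $A$ is a realizable drift. So is the midpoint of two realizable drifts, by rapid alternation.

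Define the derivation $\delta_BX=[B,X]-\dot X$ on smooth fields, and put $\delta=\delta_A$. Then $\frac d{dt}X^t=-(\delta X)^t$. Suppose that $B$ is realizable and $G=e^X$ with $X$ smooth and fast. Then

$$B^G:=B+G^{-1}\delta_BG$$

is realizable, because its transition matrix is $G(\varphi^T)^{-1}\Phi_B(T,\varphi)G(\varphi)$.

In particular, let $P$ be a smooth fast idempotent and let $G=I+(\lambda-1)P$ with $\lambda>0$. Then

$$B^G=B+(\lambda-1)(I-P)\delta_BP+(1-\lambda^{-1})P\delta_BP .$$

Run this drift for time $s/\lambda$ with $\lambda\to\infty$, or for time $s\lambda$ with $\lambda\to0$. We find that

$$(I-P)\delta_BP\quad\text{and}\quad-P\delta_BP\quad\text{are forward}. \tag{9}$$

**Lemma 3.** For each link $\{i,j\}\in\mathcal L$, with its endpoints suitably named, there are smooth fast rank-one fields $Q_{\sigma\tau}\in\mathfrak A$, $\sigma,\tau\in\{1,2\}$, with $Q_{11}=-E_{ji}$ and the following properties.

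(i) They multiply like the standard $2\times2$ matrix units.

(ii) With $\Pi=Q_{11}+Q_{22}$ and $\Pi'=I-\Pi$, all elements of $\Pi'\mathfrak A\Pi$ and $\Pi\mathfrak A\Pi'$ are neutral.

*Proof. Step 1: Matrix units.* Put $b=e_j$ and $c=(e_j-e_i)^\top$. We choose $b',c'$ with $cb'=c'b=0$ and $c'b'=1$, and set

$$Q_{11}=bc,\quad Q_{12}=bc',\quad Q_{21}=b'c,\quad Q_{22}=b'c',\quad\Omega=Q_{12}-Q_{21}.$$

Suppose first that $\mathcal L$ contains another link $\{i,l\}$. Take $b'=e_l$ and $c'=(e_l-e_i)^\top$. Then $Q_{22}=-E_{li}$, $Q_{12}=[E_{ji},E_{il}]$, and $Q_{21}=[E_{li},E_{ij}]$. These are fast and lie in $\mathfrak A$.

Suppose next that the link meets no other link of $\mathcal L$. Take $b'=e_i+e_j$. The diagonal blocks of $N$ are scalar, so $cAb'=cJb'=\kappa_{ij}\ne0$. Take $c'=\kappa_{ij}^{-1}cA(I-Q_{11})$.

The field $Q_{21}=E_{ij}-E_{ji}$ is fast. It equals $[Q_{21},Q_{11}]$, so it is neutral. The field $\kappa_{ij}Q_{12}=-Q_{11}\delta Q_{11}$ lies in $\mathfrak A$ and is forward by (9). Hence $\kappa_{ij}\Omega$ is forward. Since $e^{s\Omega}$ is $2\pi$-periodic in $s$, the field $\Omega$ is neutral. Thus $Q_{12}$ and $Q_{22}=Q_{11}-[Q_{12},Q_{21}]$ are fast.

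In both cases, for the matrix $E$ of any edge of $\mathcal L$, the field $\Pi E\Pi$ is a constant combination of the $Q_{\sigma\tau}$ and hence fast. In the first case this holds because all the fields are constant. In the second, $E\Pi=0$ for the edges of every other link.

*Step 2: Off-diagonal fields.* Blocks below refer to $I=\Pi+\Pi'$. Let $\mathfrak O$ be the space of smooth fast fields whose diagonal blocks vanish. The off-diagonal blocks of a fast field $X$ are combinations of $[X,\Pi]$ and $[[X,\Pi],\Pi]$, so each is neutral. In particular, $\mathfrak O$ consists of neutral fields and contains the blocks of its elements.

For a realizable drift $B$, the field $\delta_B\Pi$ is off-diagonal because $\Pi^2=\Pi$. By (9), each of its blocks is forward up to sign. Conjugation by $e^{\pi\Omega}=I-2\Pi$ reverses that sign. Hence $\delta_B\Pi\in\mathfrak O$.

Apply this to $B=A^G$ with $G=e^{sX}$, where $X$ is smooth and fast. Subtract $\delta\Pi$, divide by $s$, and let $s\to0$. We obtain

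$$\delta\Pi\in\mathfrak O,\qquad[\delta X,\Pi]\in\mathfrak O . \tag{10}$$

*Step 3: Products.* A smooth fast field with a single, diagonal, nonzero block multiplies $\mathfrak O$ into itself on both sides. Indeed, its product with one off-diagonal block is either zero or a bracket. If $Y=\Pi Y\Pi'$ and $X=\Pi'X\Pi$ lie in $\mathfrak O$, then

$$YX=\sum_{\sigma,\tau}Q_{\sigma1}\,[Q_{1\sigma}Y,\,XQ_{\tau2}]\,Q_{2\tau}$$

is a sum of products of such diagonal fields. Every nonzero product of three off-diagonal blocks contains a factor of the form $YX$. Therefore $\mathfrak O^3\subseteq\mathfrak O$, where powers denote spans of products. So $\mathfrak K=\mathfrak O+\mathfrak O^2$ is an associative algebra whose off-diagonal part is $\mathfrak O$.

For $X=\Pi'X\Pi\in\mathfrak O$, Leibniz's rule and (10) give

$$\delta X=-(\delta\Pi)X+\Pi'(\delta X)\Pi+X\delta\Pi\in\mathfrak K .$$

The other block is treated in the same way. Hence $\delta\mathfrak K\subseteq\mathfrak K$.

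*Step 4: Conclusion.* Let $\mathfrak B$ consist of the smooth fields $X$ such that $X\mathfrak K+\mathfrak KX\subseteq\mathfrak K$ and $[X,\Pi]\in\mathfrak K$. This is a unital algebra. It is invariant under $\delta$, by Leibniz's rule, $\delta\mathfrak K\subseteq\mathfrak K$, and $\delta\Pi\in\mathfrak K$. It contains every edge matrix $E$ of $\mathcal L$, because all four blocks of $E$ are fast by Steps 1 and 2. Thus every polynomial in the fields $\delta^mE$ has its off-diagonal blocks in $\mathfrak O$.

The function $E^t(\varphi)$ is jointly real analytic, and $\mathbb T^r$ is compact. A continuous linear functional on fields that annihilates all $\delta^mE$ therefore annihilates $E^t$ for all $t$. By the Hahn–Banach theorem, $E^t$ lies in the closed span of the $\delta^mE$. So every element of $\mathfrak A$ is a uniform limit of the polynomials above. Neutral fields form a closed subspace, and (ii) follows. ∎

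### D. Approximation on Layers

A layer is *simple* if no rigid subspace lies strictly between $F$ and $F'$. The simple layers form an open invariant set $Z_q^\circ\subseteq Z_q$. Put $Z_{\le q}=Z_1\cup\dots\cup Z_q$.

An *isomorphism* of layers is a linear bijection $\Theta:H_z\to H_{z'}$ with $\Theta X_z=X_{z'}\Theta$ for all $X\in\mathfrak A$. The base points of $z$ and $z'$ may differ. An input cannot treat isomorphic layers differently, so our constructions must respect isomorphisms.

Let $q\ge2$. Some link acts on each $z\in Z_q^\circ$, since otherwise $\mathfrak A$ would act by scalars. For a link that acts on a layer $z$, write $(Q_{11})_z=b_zc_z$ with $c_zb_z=1$.

The span of the vectors $X_zb_z$ and the common kernel of the covectors $c_zX_z$, $X\in\mathfrak A$, are invariant subspaces. If $z$ is simple, these vectors therefore span $H_z$ and these covectors span its dual. Conversely, when both families span, the operators $(XQ_{11}Y)_z$ span $\operatorname{End}H_z$, and $z$ is simple. Thus $z\in Z_q$ is simple if and only if $\mathfrak A$ induces all of $\operatorname{End}H_z$.

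**Lemma 4.** Let $q\ge3$. Let $S_z$ be a continuous family of traceless operators on $H_z$, $z\in Z_{\le q}$, with compact support in $Z_q^\circ$. Suppose that $\Theta S_z=S_{z'}\Theta$ for every isomorphism. Then there are neutral fields $X\in\mathfrak A$ that make $\max_{z\in Z_{\le q}}\|X_z-S_z\|$ arbitrarily small.

*Proof.* Order the links. The first link that acts on $z$ is locally constant and is the same for isomorphic layers. Splitting $S$ accordingly, we may assume that $S$ is supported in the compact open set $U\subseteq Z_{\le q}$ on which one fixed link acts. We use the notation of Lemma 3 for this link.

The functions $f_X=cXb$, $X\in\mathfrak A$, form a unital algebra $R$, since $f_Xf_Y=f_{XQ_{11}Y}$. We regard them as functions on $U$. From $Q_{11}XQ_{11}=f_XQ_{11}$ we get $f_X(z)=c_zX_zb_z$.

For $z\in U$, the bilinear form $(X,Y)\mapsto f_{XY}(z)$ has rank $q$ exactly when $z\in Z_q^\circ$. In that case $Y\mapsto Y_zb_z$ identifies $H_z$ with the quotient of $\mathfrak A$ by the right kernel of this form. Consequently, if $R$ does not separate $z\in U\cap Z_q^\circ$ from $z'\in U$, then $z$ and $z'$ are isomorphic.

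Let $\mathfrak G$ be the span of $\Pi'\mathfrak A\Pi$, $\Pi\mathfrak A\Pi'$, and their brackets. Its elements are neutral by Lemma 3, and they induce zero outside $U$. It is closed under multiplication by $R$, because $f_X\Pi=\sum_\sigma Q_{\sigma1}XQ_{1\sigma}\in\mathfrak A$.

For $z\in U\cap Z_q^\circ$, the idempotent $\Pi_z$ has rank $2<q$. The off-diagonal matrices of a nontrivial splitting, together with their brackets, span all traceless matrices. So $\mathfrak G$ induces all traceless operators on $H_z$. By compactness, finitely many $Y_1,\dots,Y_h\in\mathfrak G$ span them on a neighborhood of the support of $S$.

Write $S_z=\sum_lg_l(z)(Y_l)_z$ with the coefficient vector of least norm. The $g_l$ are continuous, vanish where $S$ does, and agree on isomorphic layers. Hence they agree at any two points of $U$ that $R$ does not separate. By the Stone–Weierstrass theorem, each $g_l$ is uniformly approximated on $U$ by some $f_l\in R$. Take $X=\sum_lf_lY_l\in\mathfrak G$. ∎

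We need two more objects that respect isomorphisms. Let $(X_l)$ be a dense sequence in the unit ball of $\mathfrak A$. For $z\in Z_q^\circ$, take $Q_{11}$ from the first link that acts on $z$, and put

$$p_z(\xi)=\sum_l2^{-l}\,|(Q_{11}X_l)_z\,\xi|^2 .$$

This is a continuous family of positive definite quadratic forms. Since $(Q_{11})_z$ has rank one, an isomorphism carries $p_z$ to a positive multiple of $p_{z'}$.

Next, enumerate the sets of $q^2$ indices as $I_1,I_2,\dots$, and for $z\in Z_q$ put

$$\Delta(z)=\sum_m2^{-m}\,\Big|\det\big[\operatorname{tr}(X_lX_{l'})_z\big]_{l,l'\in I_m}\Big| .$$

This function is continuous and agrees on isomorphic layers. The trace form on $\operatorname{End}H_z$ is nondegenerate, so $\Delta(z)>0$ exactly when $z$ is simple.

### E. Proof of Theorem 1(ii)

Write $\chi=\chi(\mathcal L)$. By (8), each $(T,M,0)\in\mathcal S$ induces maps $M_z:H_z\to H_{z^T}$ with $|\det M_z|=|\det\Phi(T)_z|$. We prove the following by induction on $q$.

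**Claim.** For every $\beta>\chi$ there is $(T,M,0)\in\mathcal S$ with $T>0$ and $\|M_z\|<e^{\beta T}$ for all $z\in Z_{\le q}$.

Fix $\chi<\beta_0<\beta_1<\beta$, and write $M^{(j)}$ for the $j$-fold concatenation of $M$. Suppose that $\|M_z\|\le e^{\beta_0T}$ on all layers of dimension below $q$. Along the orbit of a nonsimple layer of dimension $q$, the maps $M_z$ are block triangular in suitable orthonormal bases. Their diagonal blocks come from smaller layers, and their off-diagonal blocks are bounded. Therefore

$$\|M^{(j)}_z\|\le Cj\,e^{\beta_0jT}\qquad\text{for }z\in Z_q\setminus Z_q^\circ,\ j\ge1. \tag{11}$$

*Step 1: Dimensions one and two.* Start with $B=A$. For each link in turn, replace $B$ by $(B+B^G)/2$, where $G=e^{\pi\Omega/2}$ is built from that link. The resulting drift is realizable.

Let $z\in Z_2$. A link that does not act on $z$ has $G_z=I$ along the orbit of $z$, so it leaves the induced equation unchanged. If the link acts on $z$, then $\Pi_z=I$, and $\Pi F=0$ because $\Pi$ has rank two. So $(cx,c'x)$ are coordinates along the orbit, and their norm is uniformly equivalent to that of $H_z$.

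In these coordinates $G$ is a constant quarter turn. The average of a $2\times2$ matrix and its conjugate by a quarter turn is a scalar plus a skew-symmetric matrix. Thus the final maps $\Phi_B(t)_z$ are conformal in the coordinates of the last link that acts on $z$. It follows that $\|\Phi_B(t)_z\|\le C|\det\Phi(t)_z|^{1/2}$.

On $Z_1$, the norm equals the absolute determinant. By (4), for large $T$ the field $M=\Phi_B(T)$ satisfies $\|M_z\|\le e^{\beta_0T}$ on $Z_1\cup Z_2^\circ$. By (11), a high iterate of $M$ proves the Claim for $q\le2$.

*Step 2: Bounds for the induction.* Let $q\ge3$, and let $(T,M,0)$ satisfy the Claim for $q-1$ and $\beta_0$. For $z\in Z_q$, put $z_j=z^{jT}$ and $L_z^j=e^{-\beta_1jT}M_z^{(j)}$.

By (11), there is $j_0$ with $\|L_z^{j_0}\|<1$ whenever $\Delta(z)=0$. By compactness, the same holds on $O=\{\Delta<3\epsilon\}$ for some $\epsilon>0$. Cutting an orbit segment into pieces of length $j_0$ gives

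$$\|L_z^j\|\le C\quad\text{whenever }z_1,\dots,z_{j-1}\in O. \tag{12}$$

From (4) and (8) we also have

$$|\det L_z^j|\le C\quad\text{for all }z\in Z_q,\ j\ge0. \tag{13}$$

*Step 3: The correction.* We cancel the distortion that an orbit accumulates between its first and last visits away from the nonsimple layers. To do so continuously, we use the weighted geometric mean of positive definite forms,

$$P\#_sP'=P(P^{-1}P')^s,\qquad 0\le s\le1 .$$

It is monotone in both arguments [15]. It is continuous, commutes with changes of basis, and satisfies

$$(\lambda P)\#_s(\lambda'P')=\lambda^{1-s}\lambda'^s(P\#_sP'),\qquad\det(P\#_sP')=(\det P)^{1-s}(\det P')^s .$$

Let $\eta$ and $\zeta$ be continuous functions of $\Delta$ with values in $[0,1]$. Choose $\eta=0$ for $\Delta\le\epsilon$ and $\eta=1$ for $\Delta\ge2\epsilon$. Choose $\zeta=0$ for $\Delta\le2\epsilon$ and $\zeta=1$ for $\Delta\ge3\epsilon$.

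Fix an integer $K\ge1$. For $z\in Z_q^\circ$ and $0\le j\le K$, put $\eta_j=\eta(z_j)$ and define forms on $H_z$ by

$$u_j(\xi)=|L_z^j\xi|^2,\qquad p_j(\xi)=p_{z_j}(L_z^j\xi).$$

Starting from $P=p_0$, replace $P$ by $P\#_{\eta_j}p_j$ for $j=0,1,\dots,K$, and call the result $P^+$. Define $P^-$ in the same way using the order $j=K,K-1,\dots,0$. Set

$$s=\max_{0\le j\le K}\zeta(z_j),\qquad\tilde P=\Big(\frac{\det P^+}{\det P^-}\Big)^{1/q}P^-,\qquad S_z=\frac s2\log\big((P^+)^{-1}\tilde P\big).$$

Set $S_z=0$ on the rest of $Z_{\le q}$. The family $S$ is traceless and continuous. Its support lies in the compact set of layers with $\Delta(z_j)\ge2\epsilon$ for some $j\le K$, which is contained in $Z_q^\circ$.

Let $\Theta:H_z\to H_{z'}$ be an isomorphism. By (8), the map $X\mapsto(M^{(j)})^{-1}X(\varphi^{jT})M^{(j)}$ sends $\mathfrak A$ into itself. Hence $L_{z'}^j\Theta(L_z^j)^{-1}$ is an isomorphism from $z_j$ to $z'_j$. It follows that $z$ and $z'$ have the same $\eta_j$ and $s$, and that $\Theta$ preserves each $p_j$ up to a positive factor. It then preserves $P^\pm$ up to positive factors, which cancel in $(P^+)^{-1}\tilde P$. So $\Theta S_z=S_{z'}\Theta$, and Lemma 4 applies to $S$.

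*Step 4: The estimate.* Write $\lesssim$ for an inequality with a constant independent of $z$ and $K$. We show that

$$\|L_z^Ke^{S_z}\|\lesssim1\qquad\text{for all }z\in Z_q. \tag{14}$$

If $z$ is nonsimple or $s=0$, the orbit segment stays in $O$, and (14) is (12).

Otherwise, choose $i$ with $\zeta(z_i)>0$, so that $\eta_i=1$. A step with $\eta_j=1$ erases all previous steps of the recursion. So $P^-$ is an iterated mean of forms $p_j$ such that $\eta_j>0$ and $\eta_{j'}<1$ for all $j'<j$. Such an index satisfies $j\le i$.

For these indices, $p_j\lesssim u_j\lesssim p_j$, because $\{\Delta\ge\epsilon\}$ is compact. Moreover, $u_j\lesssim u_0$ by (12), and $\det u_i\lesssim\det u_j$ by (13). Taking means preserves such bounds with the same constants. The argument for $P^+$ is symmetric and uses indices $j\ge i$. We obtain

$$P^-\lesssim u_0,\qquad u_K\lesssim P^+,\qquad\det P^+\lesssim\det u_i\lesssim\det P^- .$$

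In particular, $\tilde P\lesssim u_0$. If $s<1$, the whole segment lies in $O$. Then every $u_j\lesssim u_0$, and so $P^+\lesssim u_0$ as well. Whether $s=1$ or $s<1$, we conclude that

$$(e^{S_z})^\top u_K\,e^{S_z}\lesssim(e^{S_z})^\top P^+e^{S_z}=P^+\#_s\tilde P\lesssim u_0 .$$

This is (14).

For large $K$, we thus have $\|M_z^{(K)}e^{S_z}\|<e^{\beta KT}$ on $Z_q$. The same holds on smaller layers, where $S=0$. By Lemma 4 and compactness, the inequality persists when $S_z$ is replaced by $X_z$ for a suitable neutral $X\in\mathfrak A$. The triple $(KT,M^{(K)}e^X,0)$ lies in $\mathcal S$, which proves the Claim.

*Step 5: A harmonic input.* Apply the Claim with $q=d$ and $\beta=-\alpha$ to the layers $(\varphi,0,V)$. This gives $(T,M,0)\in\mathcal S$ with $\max_\varphi\|M(\varphi)\|<e^{-\alpha T}$.

Choose inputs whose triples converge to $(T,M,0)$. Append to each a pulse of vanishing duration that cancels its integral. The transition matrices of these pulses tend to $I$. We obtain an input $v$ on some interval $[0,T']$ with zero integral and $\max_\varphi\|\Phi_v(T',\varphi)\|<e^{-\alpha T'}$.

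The Fejér sums of $v$ have zero mean and converge to $v$ in $L^1$. By Grönwall's inequality, one of them satisfies the same strict bound. Lemma 1(ii) completes the proof. ∎

### F. Proof of Lemma 2

Suppose that the link has full rank at $\varphi$, that $F$ is rigid at $\varphi$, and that $0\ne x\in F$. The analytic function $c_0\Phi(t)x$ has derivatives $c_mx$ at $t=0$, so its zeros are isolated. Since

$$-E_{ji}^tx=\big(c_0\Phi(t)x\big)\,\Phi(t)^{-1}b_0\in F,$$

we get $\Phi(t)^{-1}b_0\in F$ for all $t$. Differentiation gives $b_m\in F$ for all $m$, so $F=V$.

The points that admit a rigid subspace other than $0$ and $V$ form a closed set. This set is invariant under (2) and under common rotations. If it were nonempty, it would contain a minimal set of the phase-difference flow, contrary to the hypothesis. So every layer is $(\varphi,0,V)$, and equality holds in (5). ∎

### G. Proofs of Theorem 2 and Corollary 1

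*Step 1: One cluster.* Treat the weights of cluster $k$ as indeterminates. We first show that $\det(sI-J_k)$ is irreducible. This polynomial is homogeneous, monic in $s$, and of degree one in each weight. In a factorization, each weight therefore occurs in exactly one factor.

Consider two edges that are opposite or enter the same node, with weights $w$ and $w'$. If all other weights are set to zero, $J_k$ has rank one, and the polynomial becomes $s^{n_k-2}(s+w+w')$. It has no term containing $ww'$, so $w$ and $w'$ occur in the same factor. By connectivity, all weights occur in one factor. Any other nonconstant factor would be a power of $s$, which is impossible because $J_k$ is invertible on $V_k$ for positive weights.

By Gauss's lemma, $J_k$ has no proper nonzero invariant subspace over the field of rational functions in the weights. Hence any given nonzero vector or covector is cyclic for $J_k$, for almost all weights.

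*Step 2: One motion.* Fix a link, and a point $\varphi$ where the transmission graph is strongly connected. By analyticity, after moving $\varphi$ slightly along its orbit, we may assume that every block $N_{k\ell}$, $k\ne\ell$, that vanishes at $\varphi$ vanishes along the whole orbit. We claim that $\det[b_0,\dots,b_{d-1}](\varphi)$ is a nonzero polynomial in the intra-cluster weights.

Let $h_k$ be the distance in the transmission graph from the cluster of the link to cluster $k$. Replace $J$ by $\rho J$, and let $\Lambda$ multiply $V_k$ by $\rho^{h_k}$. As $\rho\to\infty$,

$$\rho^{-1}\Lambda\big(\rho J+N(\varphi^t)\big)\Lambda^{-1}\to J+N^+(\varphi^t),$$

together with all time derivatives. Here $N^+$ retains only the blocks $N_{k\ell}$ with $h_k=h_\ell+1$. By induction, $\rho^{-m}\Lambda b_m\to(J+N^+)^mb_0$. It therefore suffices to find real weights for which the constant pair $(J+N^+(\varphi),b_0)$ is controllable.

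Order the clusters by distance, so that $J+N^+$ is block triangular. Step 1 treats the first cluster. Suppose that the pair $(A',b_0)$ formed by the clusters before $k$ is controllable, and let $N'\ne0$ be the block that couples them into cluster $k$.

By Step 1, choose an invertible $J_k$ for which some column of $N'$ is cyclic. Then $J_k$ has finitely many left eigenvectors $\xi$ up to scale, each with $\xi N'\ne0$ and eigenvalue $\lambda\ne0$. By controllability of $(A',b_0)$, each rational function

$$\tau\mapsto\xi N'(\tau\lambda I-A')^{-1}b_0$$

is nonzero. Choose a real $\tau\ne0$ at which none of them vanishes and for which $\tau J_k$ and $A'$ have disjoint spectra, and use $\tau J_k$ as the new block.

The left eigenvectors of the enlarged matrix are those of $A'$, extended by zero, and the rows $(\xi N'(\tau\lambda I-A')^{-1},\ \xi)$. None annihilates $b_0$, so the enlarged pair is controllable by the Hautus test. This proves the claim.

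Transposing the matrices and reversing the graph gives the same statement for $c_0,\dots,c_{d-1}$. So the link has full rank at $\varphi$ for almost all weights.

*Step 3: Conclusion.* The flow (2) and the transmission graphs do not depend on the intra-cluster weights. Apply Step 2 to each link and each minimal set. This excludes countably many null sets.

In a connected cluster of at least three nodes, $\kappa_{ij}$ is a nonzero linear form in the weights. Thus each of its links, taken alone, satisfies Assumption 2 almost everywhere. Lemma 2, Theorem 1, and (5) now give Theorem 2. ∎

For Corollary 1, put $\psi=\varphi_2-\varphi_1$ and $\omega=\bar\omega_2-\bar\omega_1$. Then $\dot\psi=\omega-a\sin\psi$, and

$$\sum_k(n_k-1)\nu_k=-\big[(n_1-1)a_{12}+(n_2-1)a_{21}\big]\cos\psi .$$

If $|\omega|<a$, the minimal sets are two equilibria, where $\cos\psi=\pm\sqrt{1-\omega^2/a^2}\ne0$. Solutions spend a uniformly bounded time outside any given neighborhood of this pair, which gives the stated value of $\mu$.

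If $|\omega|>a$, the circle is the only minimal set. The function $\cos\psi=-a^{-1}\frac d{dt}\log|\dot\psi|$ has a bounded integral, so $\mu=0$.

In both cases each minimal set contains a point with $\cos\psi\ne0$, where the transmission graph is strongly connected. ∎
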